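# Sharp worst-case bounds on storage and payoff evaluations for discrete time linear regulator problems with non-quadratic terminal payoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** A max-plus fundamental solution carries a discrete time linear regulator problem to horizon $k$ in $O(\log k)$ matrix operations. A non-quadratic terminal payoff must nevertheless be examined, and the resulting value function must be stored. This paper determines both costs in the worst case over payoffs whose max-plus duals obey a quadratic bound with a sufficiently large additive constant. The system is controllable with a stabilizing Riccati solution, and $k$ is at least the controllability index. Errors are measured uniformly on the unit ball, up to an offset.

The least numbers of max-plus basis functions, of continuous real parameters, and of bits are all given by one product over the singular values of a rescaled block of the fundamental solution. The upper and lower bounds differ only by absolute constants, in the accuracy and in the count. For convex and semiconvex payoffs, and accuracies below an explicit threshold, a second block gives the least number of payoff evaluations in the same way.

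Under the growth condition of Zhang and Dower, storage loses one dimension for each closed loop mode that has decayed below the accuracy $\varepsilon$. The number of evaluations in dimension $n$ remains of order $\varepsilon^{-n/2}$ until all modes have decayed to order $\varepsilon$. If the margin in that growth condition is removed and the dynamics are invertible, then for small $\varepsilon$ storage does not decay and the number of evaluations grows exponentially in $k$.

## I. Introduction

A linear regulator problem with a quadratic terminal payoff has a quadratic value function, which is stored as one matrix. No such description is available for a general terminal payoff. Zhang and Dower [1], building on McEneaney [2], showed that the dependence on the horizon can still be confined to matrices (see also [3]). The value function $W_k$ is the max-plus integral of the dual of the payoff against a quadratic kernel, whose Hessian $Q_k$ is computed by doubling. If the off-diagonal block $Q_k^{12}$ tends to zero and the dual satisfies a strict growth condition, then $W_k$ tends to a quadratic plus an offset [1, Theorem 4.5].

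These results leave two costs unquantified. One is the amount of data needed to represent $W_k$, which shrinks to a single offset in the infinite horizon limit. The other is the number of times that the payoff must be evaluated. Both limit how far the method of [1], or any other method, can be improved.

Existing estimates do not resolve the dependence of these costs on the horizon. Quadratic max-plus bases were introduced in [4], and their second order accuracy is established in [5]. The closest lower bound is due to Gaubert, McEneaney and Qu [6]. They show that $N$ quadratics with a prescribed common Hessian approximate a fixed smooth function, under a nondegeneracy condition, with error of order $N^{-2/n}$ as $N\to\infty$. That result is specific to the basis, and it does not cover the regime in which some modes have decayed and others have not. Covering number upper bounds appear in [7], and approximations of low max-plus rank are used in [8]. The metric entropy estimates for convex functions [9], [10] and for Hamilton–Jacobi equations [11] involve the full dimension in the exponent, and constants that depend on it.

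In this paper, both costs are expressed through the function
$$
\nu(C,\varepsilon)\doteq\prod_{j=1}^n\max\Big\{1,\sqrt{s_j(C)/\varepsilon}\Big\},\tag{1}
$$
where $s_1(C)\ge\dots\ge s_n(C)$ are the singular values of a matrix $C$. Three results are proved, under the assumptions of Section II on the system and on the payoff class.

- The approximate max-plus rank of the fundamental solution on a product of unit balls is given by (1) with $C=Q_k^{12}$, even when the separable terms are arbitrary.
- The worst-case storage is given by (1) with a rescaling of $Q_k^{12}$. A quadratic max-plus basis attains the least error of any continuous parametrization of the same size, up to an absolute factor.
- For convex and semiconvex payoffs, and accuracies below an explicit threshold, the worst-case number of evaluations is given by (1) with a rescaling of $Q_k^{22}-Q_0^{22}$.

All constants in these three results are absolute. The two blocks behave very differently as $k$ grows, so a long horizon can make a value function cheap to store while leaving it expensive to find.

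The proofs adapt several classical devices: volume estimates for ellipsoids [12], fooling sets [13], max-plus projection [14], the antipodal argument of [15], successive refinement as in [16], and hidden perturbations as in [17].

Section II sets out the problem and the measures of cost. Section III treats the rank of the fundamental solution, and Section IV treats storage and evaluations. Long horizons are considered in Section V. Sections VI and VII contain examples and conclusions. The closed Euclidean unit ball of $\mathbb R^n$ is denoted by $\mathbb B$, and the spectral norm by $\|\cdot\|$. Also, $\mathbb R^-\doteq\mathbb R\cup\{-\infty\}$ and $|u|_Z^2\doteq u^TZu$.

## II. Linear regulator problems and measures of cost

### A. Optimal control problem

Consider the system $x_{t+1}=Ax_t+Bw_t$, with $x_0=x\in\mathbb R^n$. Given $\Phi>0$, $\gamma>0$ and a terminal payoff $\Psi$, the value function on horizon $k$ is
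$$
W_k(x)=(\mathcal S_k\Psi)(x)\doteq\sup_{w}\Big\{\sum_{t=0}^{k-1}\Big(\tfrac12x_t^T\Phi x_t-\tfrac{\gamma^2}2|w_t|^2\Big)+\Psi(x_k)\Big\}.
$$

**Assumption 2.1.** *The pair $(A,B)$ is controllable. The equation*
$$
P=\Phi+A^TPA+A^TPBR^{-1}B^TPA,\qquad R\doteq\gamma^2I-B^TPB,
$$
*has a solution $P\ge0$ for which $R>0$ and $F\doteq A+BR^{-1}B^TPA$ has spectral radius less than one.*

By the bounded real lemma, such a $P$ exists whenever $A$ is stable and $\gamma$ is large enough. Define
$$
G_k\doteq\sum_{t=0}^{k-1}F^tBR^{-1}B^T(F^t)^T,\qquad G\doteq\lim_{k\to\infty}G_k .
$$
The controllability index $k_0\le n$ is the least $k$ with $G_k>0$. Only horizons $k\ge k_0$ are considered.

### B. Fundamental solution

Fix one of the three basis functions used in [1],
$$
\psi^1(x,z)\doteq z^Tx,\qquad \psi^2(x,z)\doteq-\tfrac12|x-z|_M^2,\qquad \psi^3(x,z)\doteq\delta(x-z).
$$
Here $M>0$, and $\delta$ equals $0$ at the origin and $-\infty$ elsewhere. The cases $i=1,2,3$ generate convex, semiconvex and general payoffs respectively. For $i\in\{1,2\}$, let $Q_0$ be the Hessian of $\psi^i$. Its blocks satisfy $Q_0^{11}\le0$ and $\det Q_0^{12}\ne0$.

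The fundamental solution is $\mathrm S_k(x,z)\doteq(\mathcal S_k\psi^i(\cdot,z))(x)$. The following lemma collects the properties that are needed. They follow from standard Riccati calculations.

**Lemma 2.2.** *For $k\ge k_0$,*
$$
\mathrm S_k(x,z)=\tfrac12x^TQ_k^{11}x+x^TQ_k^{12}z+\tfrac12z^TQ_k^{22}z,
$$
*where $Q_k^{11}=P+O(\|F^k\|^2)$ and $Q_k^{22}$ has a limit $Q_\infty^{22}$. With $Q_k^{21}\doteq(Q_k^{12})^T$, the following hold.*

*(a) $Q_k^{12}=(F^k)^TL_k$, where the $L_k$ are invertible and have an invertible limit.*

*(b) $Q_\infty^{22}-Q_k^{22}=Q_k^{21}\Xi_k^{-1}Q_k^{12}$, where $\Xi_k>0$ and $\Xi_k\to G^{-1}$.*

*(c) If $i\in\{1,2\}$, the matrices $Q_k^{22}-Q_0^{22}$ and their limit are positive definite.*

*Proof:* Substitute $w_t=R^{-1}B^TPAx_t+v_t$. Then $x_{t+1}=Fx_t+Bv_t$, and the running payoff equals $\frac12x_t^TPx_t-\frac12x_{t+1}^TPx_{t+1}-\frac12|v_t|_R^2$. The least value of $\sum_t|v_t|_R^2$ subject to $x_k=y$ is $|y-F^kx|^2_{G_k^{-1}}$. Hence
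$$
(\mathcal S_k\Psi)(x)=\tfrac12x^TPx+\sup_y\Big\{\Psi(y)-\tfrac12y^TPy-\tfrac12|y-F^kx|^2_{G_k^{-1}}\Big\}.\tag{2}
$$
Put $E_k\doteq G_k^{-1}F^k$ and $\Gamma_k\doteq G^{-1}+E_k^TF^k>0$. Since $G=G_k+F^kG(F^k)^T$, the Woodbury identity gives
$$
G_k^{-1}-G^{-1}=E_k\Gamma_k^{-1}E_k^T.\tag{3}
$$

If $i=3$, then (2) yields $Q_k^{11}=P-E_k^TF^k$, $Q_k^{12}=E_k^T$ and $Q_k^{22}=-P-G_k^{-1}$. The assertions follow with $\Xi_k=\Gamma_k$.

If $i\in\{1,2\}$, put $Y_k\doteq P+G_k^{-1}-Q_0^{11}$, which decreases to a limit $Y_\infty>0$. Maximizing in (2) yields
$$
Q_k^{11}=P-E_k^TF^k+E_k^TY_k^{-1}E_k,\qquad Q_k^{12}=E_k^TY_k^{-1}Q_0^{12},\qquad Q_k^{22}=Q_0^{22}+Q_0^{21}Y_k^{-1}Q_0^{12}.
$$
This proves everything except (b). By (3), $Y_k-E_k\Gamma_k^{-1}E_k^T=Y_\infty>0$. The complementary Schur complement $\Xi_k\doteq\Gamma_k-E_k^TY_k^{-1}E_k$ is therefore positive definite, and it tends to $G^{-1}$. The Woodbury identity gives $Y_\infty^{-1}-Y_k^{-1}=Y_k^{-1}E_k\Xi_k^{-1}E_k^TY_k^{-1}$, from which (b) follows. ∎

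### C. Terminal payoffs

Fix a *margin* $\eta\ge0$ and a constant $b>0$. Let $\mathscr P$ be the class of payoffs
$$
\Psi=\sup_z\{\psi^i(\cdot,z)+a(z)\},
$$
where $a:\mathbb R^n\to\mathbb R$ is continuous and
$$
a(0)\ge0,\qquad a(z)\le b-\tfrac12z^T(Q_\infty^{22}+\eta I)z\quad\text{for all }z.\tag{4}
$$
Exchanging suprema gives
$$
W_k(x)=\sup_z\{\mathrm S_k(x,z)+a(z)\}.\tag{5}
$$

**Remark 2.3.** With $\eta>0$, these are the payoffs of [1, Theorem 4.5]. That theorem concerns payoffs represented by a continuous dual $\widehat\Psi$ that satisfies $\widehat\Psi(z)\le-\frac12z^T(Q_\infty^{22}+\varepsilon_0I)z$ for large $|z|$, where $\varepsilon_0>0$. For such a payoff, $\Psi-\widehat\Psi(0)$ lies in $\mathscr P$ with $\eta=\varepsilon_0$ and all large $b$.

Conversely, each $\Psi\in\mathscr P$ meets those hypotheses for any $\varepsilon_0\in(0,\eta)$. For $i=3$ this holds because $\widehat\Psi=a$. For $i\in\{1,2\}$, the function $\widehat\Psi+\frac12z^TQ_0^{22}z$ is the least concave majorant of $a+\frac12z^TQ_0^{22}z$. The corresponding upper bound in (4) is concave by Lemma 2.2(c). So $\widehat\Psi$ satisfies (4), and it is finite and hence continuous.

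The costs will be expressed through the matrices
$$
H_k\doteq\eta I+Q_\infty^{22}-Q_k^{22},\qquad C_k\doteq\sqrt b\,Q_k^{12}H_k^{-1/2},\qquad Z_k\doteq b\,H_k^{-1/2}(Q_k^{22}-Q_0^{22})H_k^{-1/2},\tag{6}
$$
where $Z_k$ is defined only for $i\in\{1,2\}$.

**Assumption 2.4.** *(i) Either $\eta>0$, or $\eta=0$ and $A$ is invertible. (ii) For all $k\ge k_0$, $\|C_k\|\le b$ and, if $i\in\{1,2\}$, $\|C_kZ_k^{-1}\|\le1$.*

Since $\det F=\det(\gamma^2R^{-1})\det A$, part (i) and Lemma 2.2 ensure that $H_k>0$. Lemma 2.2(b) gives $\|\Xi_k^{-1/2}Q_k^{12}H_k^{-1/2}\|\le1$, so that
$$
C_kC_k^T\le b\,\Xi_k,\quad\text{with equality if }\eta=0.\tag{7}
$$
By (7) and Lemma 2.2(c), $\|C_k\|=O(\sqrt b)$ and $\|Z_k^{-1}\|=O(1/b)$, uniformly in $k$. Part (ii) therefore holds for every sufficiently large $b$.

### D. Measures of cost

An additive constant in a value function does not affect the resulting feedback. Errors are accordingly measured by the seminorm
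$$
[f]\doteq\inf_{\kappa\in\mathbb R}\,\sup_{\mathbb B}|f-\kappa|=\tfrac12\Big(\sup_{\mathbb B}f-\inf_{\mathbb B}f\Big).
$$
A scheme has *accuracy* $\varepsilon$ if its output $\widetilde W$ satisfies $[W_k-\widetilde W]\le\varepsilon$ for every $\Psi\in\mathscr P$. The scheme may depend on $k$, $\varepsilon$ and all problem data other than $\Psi$. Each quantity below is the least $N$ for which accuracy $\varepsilon$ is possible.

- $N_k^{\rm mp}(\varepsilon)$: the output is $\max_{l\le N}\{c_l+\beta_l\}$. The $\beta_l$ are arbitrary fixed bounded functions on $\mathbb B$, and the real coefficients $c_l$ depend on $\Psi$.
- $N_k^{\rm par}(\varepsilon)$: the output is an arbitrary function of $N$ real parameters. These depend continuously on $\Psi$, with respect to uniform convergence on $\mathbb R^n$.
- $N_k^{\rm bit}(\varepsilon)$: the output is an arbitrary function of $N$ bits, which depend arbitrarily on $\Psi$.
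- $N_k^{\rm ev}(\varepsilon)$: the output is computed from the values of $\Psi$ at no more than $N$ adaptively chosen points.

## III. Max-plus rank of the fundamental solution

For an $n\times n$ matrix $C$ and an integer $N\ge1$, define
$$
\sigma_N(C)\doteq\max_{1\le j\le n}\Big(\frac{s_1(C)\cdots s_j(C)}{N^2}\Big)^{1/j}.
$$
The product (1) is the largest of the partial products $(s_1\cdots s_j/\varepsilon^j)^{1/2}$, $0\le j\le n$. Hence
$$
\sigma_N(C)\le\varepsilon\iff N\ge\nu(C,\varepsilon).\tag{8}
$$
The next lemma is a Euclidean form of the entropy estimate in [12]. A proof is included to fix the constants.

**Lemma 3.1.** *Let $C\ne0$ be positive semidefinite, and put $\sigma\doteq\sigma_N(C)$. The ellipsoid $\mathscr E\doteq C^{1/2}\mathbb B$ contains $N+1$ points at mutual distances at least $\sqrt\sigma$. It can be covered by $N$ balls of radius $\sqrt{18\sigma}$.*

*Proof:* Let $\mathscr E_j$ be the section of $\mathscr E$ spanned by its $j$ longest axes. If $j$ attains the maximum defining $\sigma$, then $\mathscr E_j$ has the volume of $N$ $j$-dimensional balls of radius $\sqrt\sigma$. Being compact, it cannot be covered by $N$ such open balls. Greedy selection therefore yields $N+1$ separated points.

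For the covering, let $j$ be the number of semi-axes exceeding $3\sqrt\sigma$. If $j=0$, one ball suffices. Otherwise take a maximal $3\sqrt\sigma$-separated subset of $\mathscr E_j$. The open $j$-dimensional balls of radius $\frac32\sqrt\sigma$ about its points are disjoint and lie in $\frac32\mathscr E_j$. Their number is thus at most $(s_1\cdots s_j/\sigma^j)^{1/2}\le N$.

Each point of $\mathscr E$ is within $3\sqrt\sigma$ of its orthogonal projection, which lies in $\mathscr E_j$. That projection is within $3\sqrt\sigma$ of a selected point. The two displacements are orthogonal, which gives the radius $\sqrt{18\sigma}$. ∎

A kernel has max-plus rank at most $N$ if it is a maximum of $N$ additively separable terms. Define
$$
e_N(C)\doteq\inf\ \sup_{x,v\in\mathbb B}\Big|x^TCv-\max_{l\le N}\{\alpha_l(x)+\beta_l(v)\}\Big|,
$$
where the infimum is over all functions $\alpha_l,\beta_l:\mathbb B\to\mathbb R^-$. The diagonal blocks of $Q_k$ can be absorbed into these functions. So $e_N(Q_k^{12})$ is the least error of a rank $N$ approximation of $\mathrm S_k$ on $\mathbb B\times\mathbb B$.

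**Theorem 3.2.** *For every $n$, $N$ and $C$,*
$$
\sigma_N(C)\le e_N(C)\le18\,\sigma_N(C).
$$
*The left inequality is an equality if $N=1$ or if $C$ has rank one.*

*Proof:* The case $C=0$ is trivial. After orthogonal changes of $x$ and $v$, assume that $C=\operatorname{diag}(s_1,\dots,s_n)$. Write $p=C^{1/2}x$ and $q=C^{1/2}v$, so that the kernel is $p^Tq$.

Consider an approximation with error $\varepsilon$. Assign each $x\in\mathbb B$ to a term $l$ that attains the maximum at the diagonal point $(x,x)$. If $x$ and $x'$ are assigned to the same term, then
$$
|p|^2+|p'|^2-2\varepsilon\le\alpha_l(x)+\beta_l(x)+\alpha_l(x')+\beta_l(x')\le2p^Tp'+2\varepsilon.
$$
The second inequality comes from the points $(x,x')$ and $(x',x)$. Hence $|p-p'|\le2\sqrt\varepsilon$, and each section $\mathscr E_j$ is covered by $N$ sets of diameter at most $2\sqrt\varepsilon$.

By the isodiametric inequality, the closure of each such set has at most the volume of a ball of radius $\sqrt\varepsilon$. Thus $(s_1\cdots s_j)^{1/2}\le N\varepsilon^{j/2}$ for all $j$, which means that $\varepsilon\ge\sigma_N(C)$.

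For the upper bound, suppose that balls of radius $r$ with centres $t_1,\dots,t_N$ cover $\mathscr E$. Define
$$
\beta_l(x)\doteq-\tfrac12x^TCx+2t_l^TC^{1/2}x-|t_l|^2.
$$
Expanding the square shows that $\beta_l(x)+\beta_l(v)=p^Tq-2\big|\frac{p+q}2-t_l\big|^2$. Since $\frac{p+q}2\in\mathscr E$,
$$
0\le x^TCv-\max_l\{\beta_l(x)+\beta_l(v)\}\le2r^2.\tag{9}
$$
Adding $r^2$ to each term gives $e_N(C)\le r^2$. Lemma 3.1 permits $r^2=18\sigma_N(C)$. If $N=1$ or $\mathscr E$ is a segment, one can take $r^2=s_1/N^2=\sigma_N(C)$. ∎

## IV. Storage and payoff evaluations

In this section, Assumptions 2.1 and 2.4 hold and $k\ge k_0$ is fixed. Write $C=C_k$, $Z=Z_k$ and $s_1=\|C\|\le b$.

### A. Normal form

Substitute $u=b^{-1/2}H_k^{1/2}z$ and $\chi(u)=a(z)+\frac12z^TQ_k^{22}z$ in (5). This gives
$$
V(x)\doteq W_k(x)-\tfrac12x^TQ_k^{11}x=\sup_u\{x^TCu+\chi(u)\}.\tag{10}
$$
The conditions on $a$ are equivalent to $\chi$ being continuous, with
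$$
\chi(0)\ge0,\qquad\chi(u)\le b\big(1-\tfrac12|u|^2\big).\tag{11}
$$
Approximating $W_k$ is equivalent to approximating $V$.

Let $\mathscr K$ be the set of functions on $\mathbb B$ of the form $f(x)=\sup_{v\in\mathbb B}\{x^TCv+c(v)\}$, where $c:\mathbb B\to\mathbb R^-$ and $\sup c=0$. Every $f\in\mathscr K$ satisfies $|f|\le s_1$.

**Lemma 4.1.** *(a) For $\Psi\in\mathscr P$ and $x\in\mathbb B$, the supremum in (10) is attained in $\frac{11}4\mathbb B$. Consequently, $V-V(0)\in\frac{11}4\mathscr K$.*

*(b) Fix $v_0,\dots,v_N\in\mathbb B$, and let $f(x)=\max_l\{x^TCv_l+c_l\}$. There is a payoff in $\mathscr P$, depending continuously on $(c_l)\in\mathbb R^{N+1}$, for which $V-\frac23f$ is constant on $\mathbb B$.*

*Proof:* (a) The expression maximized in (10) is nonnegative at $u=0$. It is at most $b(|u|+1-\frac12|u|^2)$, which is negative for $|u|>\frac{11}4$.

(b) Put $u_l\doteq\frac23v_l$ and $\kappa_l\doteq\frac23(c_l-f(0)+s_1)$, noting that $f(0)=\max_lc_l$. Adjoin one further index with $u_l=0$ and $\kappa_l=0$. Define
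$$
\chi(u)\doteq-\tfrac b2|u|^2+\max_l\big\{\kappa_l+\tfrac b2|u_l|^2-2b|u-u_l|\big\}.
$$
This function satisfies (11), because $\kappa_l+\frac b2|u_l|^2\le\frac23b+\frac29b<b$. It depends continuously on $(c_l)$ in the uniform distance, and hence so does the payoff.

For $x\in\mathbb B$, the concave function $u\mapsto x^TCu-\frac b2|u|^2$ has gradient of norm at most $2b$ at $u_l$. The contribution of index $l$ to (10) is therefore maximized at $u=u_l$. Thus
$$
V(x)=\max\big\{0,\tfrac23(f(x)-f(0)+s_1)\big\}.
$$
The second entry is nonnegative on $\mathbb B$. ∎

### B. Storage

**Theorem 4.2.** *Under Assumptions 2.1 and 2.4, for all $i\in\{1,2,3\}$, $k\ge k_0$ and $\varepsilon>0$,*
$$
\nu(C_k,6\varepsilon)\le1+N_k^{\rm par}(\varepsilon)\le N_k^{\rm mp}(\varepsilon)\le\big\lceil\nu(C_k,\varepsilon/50)\big\rceil,\tag{12}
$$
$$
\nu(C_k,12\varepsilon)-1\le N_k^{\rm bit}(\varepsilon)\le12\,\nu(C_k,\varepsilon/400).\tag{13}
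$$
*The upper bound in (12) is achieved by quadratic basis functions with a common Hessian.*

*Proof:* Assume again that $C$ is nonzero, diagonal and positive semidefinite. For bounded functions $f,\beta_1,\dots,\beta_N$ on $\mathbb B$, define the max-plus projection [14] by
$$
c_l(f)\doteq\inf_{\mathbb B}(f-\beta_l),\qquad\Pi f\doteq\max_l\{c_l(f)+\beta_l\}.
$$
The function $\Pi f$ is the largest max-plus combination of the $\beta_l$ that lies below $f$.

*1) Middle inequality of (12).* Suppose that a basis of size $N$ has accuracy $\varepsilon$. Shifting the approximant of $W_k$ until it lies just below $W_k$ shows that $0\le W_k-\Pi W_k\le2\varepsilon$. The $N-1$ numbers $c_l(W_k)-c_1(W_k)$, $l\ge2$, determine $\Pi W_k$ up to a constant. They are continuous in $\Psi$, since $\mathcal S_k$ and the $c_l$ are nonexpansive in the uniform distance.

*2) Upper bound in (12).* Take the quadratics $\beta_l$ of (9), with $r^2=18\sigma_N(C)$. Add $c(v)$ to both kernels in (9) and maximize over $v$. This produces a max-plus combination of the $\beta_l$ between $f-36\sigma_N(C)$ and $f$. Hence
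$$
0\le f-\Pi f\le36\,\sigma_N(C)\qquad\text{for all }f\in\mathscr K.\tag{14}
$$
By Lemma 4.1(a), the basis $\frac12x^TQ_k^{11}x+\frac{11}4\beta_l(x)$ has accuracy $\frac{11}4\cdot18\,\sigma_N(C)\le50\,\sigma_N(C)$. Now apply (8).

*3) Upper bound in (13).* Put $\delta_j\doteq4^{-j}s_1$ and $N_j\doteq\lceil\nu(C,\delta_j)\rceil$. A function $f\in\mathscr K$ is encoded in stages. After stage $j$, the decoder knows a function $f_j$ with
$$
0\le f-f_j\le72\,\delta_j.\tag{15}
$$
This holds for $f_0\doteq-s_1$.

At stage $j\ge1$, use the basis of (14) with $N=N_j$, so that $\sigma_N(C)\le\delta_j$. Each difference $c_l(f)-c_l(f_{j-1})$ lies in $[0,288\,\delta_j]$. Three bits therefore specify a number $\tilde c_l$ with $0\le c_l(f)-\tilde c_l\le36\,\delta_j$. By (14), the function $f_j\doteq\max_l\{\tilde c_l+\beta_l\}$ satisfies (15).

The first factor in (1) shows that $\nu(C,\delta_j)\ge2\nu(C,\delta_{j-1})$. So $J$ stages use $3\sum_{j=1}^JN_j\le12\,\nu(C,\delta_J)$ bits. By Lemma 4.1(a), they give accuracy $\frac{11}4\cdot36\,\delta_J=99\,\delta_J$. Choose the least $J\ge0$ with $99\,\delta_J\le\varepsilon$. Either $J=0$ and no bits are used, or $\delta_J>\varepsilon/400$.

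*4) Lower bounds.* Fix $N\ge1$ and put $\sigma\doteq\sigma_N(C)$. By Lemma 3.1, there are $v_0,\dots,v_N\in\mathbb B$ with $|v_l-v_m|_C^2\ge\sigma$ for $l\ne m$. For $\tau\in[0,\sigma/2]^{N+1}$, define
$$
f_\tau(x)\doteq\max_l\big\{x^TCv_l-\tfrac12|v_l|_C^2+\tau_l\big\}=\tfrac12|x|_C^2+\max_l\big\{\tau_l-\tfrac12|x-v_l|_C^2\big\}.
$$
The separation of the points gives $f_\tau(v_l)=\frac12|v_l|_C^2+\tau_l$. Let $\Psi_\tau$ be the payoff supplied by Lemma 4.1(b), and let $V_\tau$ be the corresponding function (10). Then
$$
[V_\tau-V_{\tau'}]\ge\tfrac13\Big(\max_l(\tau_l-\tau_l')-\min_l(\tau_l-\tau_l')\Big).\tag{16}
$$

First take $N=1+N_k^{\rm par}(\varepsilon)$. The set
$$
\Sigma\doteq\{t\in\mathbb R^{N+1}:\ \max_lt_l=-\min_lt_l=\sigma/4\}
$$
is mapped by an odd homeomorphism onto a sphere in the $N$-dimensional space $\mathbb R^{N+1}/\mathbb R\mathbf 1$. The parameters of $\Psi_\tau$, with $\tau=\frac\sigma4\mathbf 1+t$, define a continuous map $\Sigma\to\mathbb R^{N-1}$. By the Borsuk–Ulam theorem, some pair $t,-t$ has equal parameters, and hence equal outputs. Then (16) gives $\sigma/3\le2\varepsilon$, and (8) gives $N\ge\nu(C,6\varepsilon)$.

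Next take $N=1+N_k^{\rm bit}(\varepsilon)$. There are $2^N$ vectors $\tau\in\{0,\sigma/2\}^{N+1}$ with $\tau_0=0$, so two of them receive the same code. Then (16) gives $\sigma/6\le2\varepsilon$, and so $N\ge\nu(C,12\varepsilon)$. ∎

**Remark 4.3.** By (8), the least error achievable with $N$ basis functions lies between $\sigma_N(C_k)/6$ and $50\,\sigma_N(C_k)$. The same is true of $N-1$ continuous parameters together with an offset. Thus no continuous parametrization, linear or nonlinear, improves on the quadratic max-plus basis of the same size by more than a factor of $300$ in worst-case error. This holds in every dimension and on every horizon $k\ge k_0$.

### C. Payoff evaluations

**Theorem 4.4.** *Let Assumptions 2.1 and 2.4 hold, with $i\in\{1,2\}$ and $k\ge k_0$. If $\varepsilon\ge\frac{11}4\|C_k\|$, then $N_k^{\rm ev}(\varepsilon)=0$. If $0<\varepsilon\le\frac1{10}\|C_k\|$, then*
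$$
\nu(Z_k,50\varepsilon)\le N_k^{\rm ev}(\varepsilon)\le\big\lceil\nu(Z_k,\varepsilon/64)\big\rceil.\tag{17}
$$
*The upper bound holds for all $\varepsilon>0$, with evaluation points fixed in advance. The lower bound persists if each evaluation also returns the subdifferential and all existing derivatives of $\Psi$. It also persists, divided by three, for randomized schemes that succeed with probability at least $2/3$ on each payoff.*

*Proof:* By Lemma 4.1(a), $[V]\le\frac{11}4s_1$. This proves the first assertion.

For $y\in\mathbb R^n$, put $p\doteq\sqrt b\,Z^{-1}H_k^{-1/2}Q_0^{21}y$. This change of variables is invertible. Completing the square in the definition of $\Psi$ gives
$$
\Psi(y)=\tfrac12y^TQ_0^{11}y+\tfrac12|p|_Z^2+g(p),\qquad g(p)\doteq\sup_u\big\{\chi(u)-\tfrac12|u-p|_Z^2\big\}.\tag{18}
$$
Evaluating $\Psi$ is therefore equivalent to evaluating $g$.

*1) Upper bound.* Apply Lemma 3.1 to $Z$ and rescale. This yields $p_1,\dots,p_N$ such that every $p\in\frac{15}4\mathbb B$ satisfies $\min_l|p-p_l|_Z^2\le(\frac{15}4)^2\,18\,\sigma_N(Z)$. For $x\in\mathbb B$, put $d\doteq Z^{-1}C^Tx$, so that $|d|\le1$ by Assumption 2.4. Define
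$$
\widetilde V(x)\doteq\max_l\{g(p_l)+x^TCp_l\}-\tfrac12|d|_Z^2.\tag{19}
$$
Substituting (18) and expanding gives
$$
\widetilde V(x)=\sup_u\Big\{x^TCu+\chi(u)-\tfrac12\min_l|u+d-p_l|_Z^2\Big\}.
$$
By Lemma 4.1(a), some maximizer $u$ in (10) satisfies $|u+d|\le\frac{15}4$. Hence $0\le V-\widetilde V\le128\,\sigma_N(Z)$ on $\mathbb B$. The accuracy is $64\,\sigma_N(Z)$, and (8) gives the bound.

*2) Lower bound.* Put $h\doteq5\varepsilon$, so that $h\le s_1/2\le b/2$. Let $N\doteq\lceil\nu(Z,50\varepsilon)\rceil-1$. If $N\ge1$, then $\sigma_N(Z)>50\varepsilon$ by (8). Lemma 3.1 then provides $v_0,\dots,v_N\in\frac9{10}\mathbb B$ with $|v_l-v_m|_Z^2>40\varepsilon=8h$ for $l\ne m$. If $N=0$, take $v_0=0$.

Let $U_l\subset\mathbb B$ be the closed Euclidean ball of radius $r$ about $v_l$. Choose $r\in(0,\frac1{10}]$ so small that $|u-u'|_Z^2>8h$ whenever $u\in U_l$, $u'\in U_m$ and $l\ne m$. Define
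$$
\chi_*(u)\doteq\tfrac b2\min\{0,1-|u|^2\},\qquad\chi_l(u)\doteq\chi_*(u)+h\max\{0,1-|u-v_l|/r\}.
$$
These functions satisfy (11), because $h\le b/2$. Denote the associated functions (10) and (18) by $V_*,V_l$ and $g_*,g_l$.

It is first shown that each perturbation changes the value function. At the origin, $V_l(0)-V_*(0)=h$. Choose a unit vector $x$ with $|C^Tx|=s_1$ and $x^TCv_l\le0$. Then $V_*(x)\ge s_1$, while points of $U_l$ contribute at most $rs_1+h<s_1$ to $V_l(x)$. So $V_l(x)=V_*(x)$, and
$$
[V_l-V_*]\ge h/2>2\varepsilon.\tag{20}
$$

It is next shown that one evaluation detects at most one perturbation. The functions $g_l$ and $g_*$ agree outside the closed set
$$
D_l\doteq\Big\{p:\ h-\tfrac12\min_{u\in U_l}|u-p|_Z^2\ge g_*(p)\Big\}.
$$
Suppose that $p\in D_l\cap D_m$ with $l\ne m$, and let $u\in U_l$ and $u'\in U_m$ attain the two minima. Since $\chi_*$ vanishes at their midpoint,
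$$
g_*(p)\ge-\tfrac12\big|\tfrac{u+u'}2-p\big|_Z^2=-\tfrac14|u-p|_Z^2-\tfrac14|u'-p|_Z^2+\tfrac18|u-u'|_Z^2>(g_*(p)-h)+h.
$$
This is impossible, so the $N+1$ sets $D_l$ are disjoint.

Now run a scheme with at most $N$ evaluations on the payoff given by $\chi_*$. It misses some $D_l$. The payoffs given by $\chi_*$ and $\chi_l$ agree in a neighbourhood of every evaluation point, so they produce the same output. By (20), that output fails for one of them. Hence at least $N+1\ge\nu(Z,50\varepsilon)$ evaluations are needed.

Finally, run a randomized scheme with at most $N'$ evaluations on the same payoff. It visits some $D_l$ with probability at most $N'/(N+1)$. Outside that event, the same random choices give the same output for $\chi_l$. By (20), the output is accurate for $V_*$ with probability at least $2/3$ under $\chi_*$, and at most $1/3$ under $\chi_l$. Thus $N'/(N+1)\ge1/3$. ∎

### D. Computational method

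For $i\in\{1,2\}$, the two upper bounds combine into one procedure.

1. Compute $Q_k$, for example by the doubling iteration of [1], and form $C_k$ and $Z_k$ from (6).
2. Choose $\lceil\nu(Z_k,\varepsilon/64)\rceil$ points $p_l$ as in the proof of Theorem 4.4.
3. Evaluate $\Psi$ at the corresponding points, and form $\widetilde V$ from (18) and (19).
4. Project $\frac12x^TQ_k^{11}x+\widetilde V$ onto the $\lceil\nu(C_k,\varepsilon/50)\rceil$ quadratics of Theorem 4.2.

Projection is monotone and commutes with the addition of constants. The result therefore lies between $W_k-4\varepsilon$ and $W_k$ on $\mathbb B$, so the offset is recovered as well. The arithmetic needed for the coverings and the projection is not counted here.

## V. Long horizon linear regulator problems

In this section, $X\asymp Y$ means that $c^{-1}Y\le X\le cY$ for a constant $c$. All constants may depend on the problem data, including $n$, $\eta$ and $b$, but not on $k\ge k_0$ or $\varepsilon$. The symbol $N_k(\varepsilon)$ stands for any of $N_k^{\rm mp}(\varepsilon)$, $1+N_k^{\rm par}(\varepsilon)$ and $1+N_k^{\rm bit}(\varepsilon)$. The eigenvalues of $F$ are $\mu_1,\dots,\mu_n$, in order of decreasing modulus.

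Multiplying $\varepsilon$ by $c\ge1$ changes (1) by a factor of at most $c^{n/2}$. Theorem 4.2 thus gives
$$
N_k(\varepsilon)\asymp\nu(C_k,\varepsilon).\tag{21}
$$
For $i\in\{1,2\}$, the eigenvalues of $Z_k$ are bounded away from zero. Since $\|C_k\|\le b$, Theorem 4.4 and Lemma 2.2(c) give
$$
N_k^{\rm ev}(\varepsilon)\asymp(\det H_k)^{-1/2}\,\varepsilon^{-n/2}\qquad\text{for }0<\varepsilon\le\|C_k\|/10.\tag{22}
$$

### A. Positive margin

**Theorem 5.1.** *Let Assumptions 2.1 and 2.4 hold, with $\eta>0$.*

*(a) $\sup_{\Psi\in\mathscr P}\big[W_k-\frac12x^TPx\big]\asymp\|F^k\|$.*

*(b) $N_k(\varepsilon)\asymp\nu(F^k,\varepsilon)$. For $k\ge n$,*
$$
\log N_k(\varepsilon)=\frac12\sum_{j=1}^n\log\max\Big\{1,\frac{|\mu_j|^k}{\varepsilon}\Big\}+O(\log(k+1)).
$$
*The remainder is $O(1)$ if $F$ is diagonalizable.*

*(c) Let $i\in\{1,2\}$. There are $c_1,c_2>0$ such that $N_k^{\rm ev}(\varepsilon)\asymp\varepsilon^{-n/2}$ for $0<\varepsilon\le c_1\|F^k\|$, while $N_k^{\rm ev}(\varepsilon)=0$ for $\varepsilon\ge c_2\|F^k\|$.*

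*Proof:* By Lemma 2.2(a), $C_k=\sqrt b\,(F^k)^TL_kH_k^{-1/2}$. The matrices $L_kH_k^{-1/2}$ and their inverses are bounded, because $H_k\to\eta I$. Hence $s_j(C_k)\asymp s_j(F^k)$ for every $j$.

(a) The upper bound follows from $[V]\le\frac{11}4\|C_k\|$ and $Q_k^{11}-P=O(\|F^k\|^2)$. For the lower bound, choose a unit vector $v$ with $|C_kv|=\|C_k\|$, and apply Lemma 4.1(b) to $f(x)=\pm x^TC_kv$. The two value functions are at distance $\frac43\|C_k\|$ from each other.

(b) The first assertion follows from (21). For the second, put $F$ in Jordan form, which changes the singular values of its powers by bounded factors. The nilpotent blocks vanish in $F^k$ for $k\ge n$. Every other block has the form $\mu U$ with $U$ unipotent, and $\|U^{\pm k}\|=O(k^{n-1})$. So $s_j(F^k)$ is within a factor $O(k^{n-1})$ of $|\mu_j|^k$. The factor is bounded if $F$ is diagonalizable.

(c) This follows from (22) and the first assertion of Theorem 4.4. ∎

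**Remark 5.2.** Part (a) gives the exact worst-case rate, up to offset, in [1, Theorem 4.5]. Parts (b) and (c) give the price of improving on that rate when $i\in\{1,2\}$ and $F$ is not nilpotent. Accuracy $c_1\|F^k\|$ needs only a bounded number of bits. Finding those bits takes order $\|F^k\|^{-n/2}$ evaluations, which is exponential in $k$.

### B. Zero margin

When $\eta=0$, the value functions (10) are still finite on every horizon $k\ge k_0$, and $Q_k^{12}$ still tends to zero. However, the rescaling in (6) now cancels this decay.

**Theorem 5.3.** *Let Assumptions 2.1 and 2.4 hold, with $\eta=0$ and $A$ invertible. There is $c_0>0$ such that, for all $k\ge k_0$ and $0<\varepsilon\le c_0$,*
$$
N_k(\varepsilon)\asymp\varepsilon^{-n/2}.
$$
*If $i\in\{1,2\}$, then on the same range*
$$
N_k^{\rm ev}(\varepsilon)\asymp|\det F|^{-k}\,\varepsilon^{-n/2}.
$$

*Proof:* By (7), $C_kC_k^T=b\,\Xi_k\to b\,G^{-1}$. All singular values of $C_k$ are therefore bounded above and away from zero. Take $c_0\doteq\inf_k\|C_k\|/10$. The first assertion follows from (21).

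By Lemma 2.2(a) and (b), $\det H_k=(\det Q_k^{12})^2/\det\Xi_k\asymp|\det F|^{2k}$. The second assertion then follows from (22). ∎

The logarithmic dependence on the horizon obtained in [1] therefore cannot be extended to the zero margin class by any method that accesses the payoff through evaluations. This is so even for convex payoffs and randomized methods.

## VI. Examples

### A. Bounded storage with exponentially many evaluations

Let $n$ be arbitrary, and take
$$
F=\operatorname{diag}(2^{-1},\dots,2^{-n}),\qquad A=\tfrac12F,\qquad B=I,\qquad\Phi=I-\tfrac12F^2,\qquad\gamma^2=2.
$$
Assumption 2.1 holds with $P=R=I$ and $k_0=1$, and $I\le G_k\le\frac43I$. Consider convex payoffs ($i=1$) with $\eta=b=1$. The proof of Lemma 2.2 gives
$$
Q_k^{12}=F^k(I+G_k)^{-1},\qquad Q_k^{22}=G_k(I+G_k)^{-1}.
$$
It follows that
$$
I\le H_k\le\tfrac{15}{14}I,\qquad\tfrac25F^k\le C_k\le\tfrac12F^k,\qquad Z_k\ge\tfrac7{15}I,
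$$
so Assumption 2.4 holds.

Take $\varepsilon=10^{-3}$ and $k=5$. At most two factors in the upper bound of (12) exceed one, and
$$
N_5^{\rm mp}(\varepsilon)\le\big\lceil25000\cdot2^{-15/2}\big\rceil=139
$$
in every dimension. On the other hand, $\varepsilon\le\|C_5\|/10$, so (17) gives
$$
N_5^{\rm ev}(\varepsilon)\ge(28/3)^{n/2}>3^n.
$$
For $k\ge11$, $\frac{11}4\|C_k\|<\varepsilon$, and no evaluation is needed.

### B. The infinite horizon example of Zhang and Dower

The third example of [1] uses $i=2$, $\gamma=2$ and
$$
A=\begin{bmatrix}-0.12&0\\0.1&0.15\end{bmatrix},\qquad B=\begin{bmatrix}-0.2\\0.1\end{bmatrix},\qquad\Phi=\begin{bmatrix}3&-1.4\\-1.4&2.4\end{bmatrix}.
$$
The Riccati solution reported there gives $\mu_1\approx0.151$ and $\mu_2\approx-0.126$. Let $b$ be sufficiently large.

With a positive margin, Theorem 5.1 gives three regimes:
$$
N_k(\varepsilon)\asymp\begin{cases}|\mu_1\mu_2|^{k/2}\,\varepsilon^{-1},&\varepsilon\le|\mu_2|^k,\\ |\mu_1|^{k/2}\,\varepsilon^{-1/2},&|\mu_2|^k\le\varepsilon\le|\mu_1|^k,\\ 1,&\varepsilon\ge|\mu_1|^k.\end{cases}
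$$
With zero margin and small $\varepsilon$, Theorem 5.3 gives storage of order $\varepsilon^{-1}$ on every horizon $k\ge2$. The number of evaluations is then of order $|\mu_1\mu_2|^{-k}\varepsilon^{-1}$, where $|\mu_1\mu_2|^{-1}\approx53$.

## VII. Conclusions

Under Assumptions 2.1 and 2.4, the Hessian of the max-plus fundamental solution determines the worst-case storage for a linear regulator problem with non-quadratic terminal payoff. For convex and semiconvex payoffs it also determines the number of payoff evaluations. Storage is governed by the off-diagonal block and evaluations by the lower diagonal block, with constants that do not depend on the dimension, the horizon or the system. Quadratic max-plus expansions attain both bounds.

The lower bounds concern the payoff class, and the difficult payoffs depend on $k$ and $\varepsilon$. Individual payoffs may be much easier. The constants have not been optimized, and for $\frac1{10}\|C_k\|<\varepsilon<\frac{11}4\|C_k\|$ only the upper bound on evaluations has been proved.
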